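# A Short Proof of Almost Exact Recovery in Gossip Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing and Johansson stated that $k$-means recovers almost all community labels of a stochastic block model from one trajectory of gossip dynamics. Their first theorem concerns a transient state, and their second a time average. Both ask only that the signal separating the communities be nonzero, and we show that in this literal form both are false. We prove both with a lower bound on the signal and no other added hypothesis, and we show that neither bound can be lowered over the original parameter range. The proofs are elementary and self-contained. A union bound over vertex sets replaces matrix concentration, and one-step computations replace the comparison with dynamics on an averaged graph.

## I. Introduction

In gossip dynamics, randomly chosen neighbors average their opinions, while stubborn agents keep theirs fixed. If the network has communities, opinions tend to agree inside each of them. An observer who sees the opinions but not the edges may therefore find the communities by clustering. This paper gives a direct proof that this works for the two-community stochastic block model (SBM).

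### A. Related Work

The theorems studied here are due to Xing and Johansson [1], and extend a result for deterministic weighted graphs [2]. Their proofs are sketched in [1]. The first sketch combines the transient second-moment analysis of [3] with Bernstein inequalities. The second uses the concentration theorems of [4] for expected final opinions and for time averages. We know of no other proofs. Without stubborn agents, Becchetti et al. [5] detect communities from edge averaging with random initial states. Their second-moment analysis covers regular clustered graphs.

Several ideas below are known. Measuring the progress of gossip by a Dirichlet form is standard [6], [7]. Guédon and Vershynin [8] control sparse random graphs by a union bound over cuts, and [9] applies their method to the Laplacian. Lemma 1 is an elementary one-sided estimate of this kind. Lemma 3 is a special case of the $k$-means argument of Lei and Rinaldo [10, Lemma 5.3]. Summing a linear recursion to control its time average is familiar from stochastic approximation [11]. Everything we need from these works is proved here.

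### B. Contributions

Let $\delta$ be the gap between the initial community means. Let $\Delta$ be the gap between the expected stubborn inputs to the two communities, and let $\ell$ be the expected number of stubborn neighbors of a regular agent.

Theorem 1 of [1] assumes $\delta>0$. We prove it for $\delta=\Omega(1/\log n)$, and give a counterexample for every positive $\delta=o(1/\log n)$. Theorem 2 of [1] assumes $\Delta>0$. We prove it for $\Delta=\omega(\sqrt\ell)$, and give a counterexample with $\ell=\sqrt n$ for every positive $\Delta=O(\sqrt\ell)$. In particular, both theorems hold if "different" is read as "separated on the natural scale", that is, $\delta=\Omega(1)$ and $\Delta=\Omega(\ell)$.

The simplification comes from the boundedness of opinions. For bounded vectors, a Poincaré inequality with an additive error is enough, and it follows from a scalar tail bound. We then work directly on the sampled graph, without eigenvalues, matrix inequalities or Markov chain concentration. The argument also removes the logarithmic degree assumptions of [1] and shortens the averaging time from $\Omega(n^3\ell)$ to $\Omega(n\ell)$.

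### C. Outline

Sections II and III describe the model and the problem. Section IV proves the two theorems. Section V contains the counterexamples, and Section VI concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$. Limits are taken as $n\to\infty$, and w.h.p. means with probability tending to one. We write $Y=O_P(a)$ if $Y/a$ is bounded in probability.

## II. Preliminaries

### A. SBM with Stubborn Agents

There are $n$ agents. The set $\mathcal V_{\rm r}$ of $N$ regular agents consists of two communities $\mathcal V_1,\mathcal V_2$ of size $N/2$. The set $\mathcal V_{\rm s}$ of the other $n_{\rm s}$ agents is stubborn. Edges appear independently, and are of three kinds:

- *internal* edges lie within a community and have probability $p$;
- *cross* edges join the two communities and have probability $q$;
- *stubborn* edges join $i\in\mathcal V_{\rm r}$ to $j\in\mathcal V_{\rm s}$ and have probability $l_{ij}$.

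The probabilities may depend on $n$. Let $[a_{ij}]$ be the adjacency matrix and $\alpha$ the number of edges. For $x\in\mathbb R^n$, put
$$\Phi(x)=\sum_{i<j}a_{ij}(x_i-x_j)^2,\qquad \bar\Phi(x)=\sum_{i<j}\mathbb E\{a_{ij}\}(x_i-x_j)^2 .$$

### B. Gossip Model

The graph is sampled once. The state $X(s)\in\mathbb R^n$ lists all opinions at time $s$, with $X_j(s)=z_j$ for $j\in\mathcal V_{\rm s}$. At each step an edge $\{i,j\}$ is drawn uniformly and independently, and each regular endpoint adopts the value $(X_i(s)+X_j(s))/2$. If there are no edges, nothing changes. We write $\mathbb E_s$ for expectation given the graph and the first $s$ steps.

## III. Problem Formulation

Applying $k$-means to a vector means partitioning its regular coordinates into two clusters so as to minimize the sum of squared distances to the cluster means. As in [1], the minimum is computed exactly, and ties may be broken arbitrarily. The accuracy $\mathrm{Acc}\in[1/2,1]$ is the fraction of regular agents labeled correctly, under the better of the two matchings of clusters to communities. *Almost exact recovery* means that $\mathrm{Acc}\to1$ in probability.

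*Problem:* Determine how far apart the communities must be, in initial opinions or in stubborn inputs, for the two algorithms of [1] to achieve almost exact recovery.

## IV. Detection Algorithms and Performance

We use the standing assumption of [1]. In its notation, $p=l_{\rm s}$, $q=l_{\rm d}$ and $\ell=l^{(\rm s)}$.

**Assumption 1.** (i) $\sum_{j\in\mathcal V_{\rm s}}l_{ij}=\ell$ for all $i\in\mathcal V_{\rm r}$. (ii) $X(0)$, including $z$, is deterministic and has entries bounded by a constant. (iii) $N/n=r_0\in(0,1)$ is constant.

Rescaling does not affect $k$-means, so we take the bound in (ii) to be $1$. Then $X(s)\in[-1,1]^n$ for all $s$.

We need one lemma each for the graph, the update rule and the clustering.

**Lemma 1.** With probability at least $1-(3/e^2)^n$,
$$\Phi(x)\ge\tfrac12\bar\Phi(x)-32n\quad\text{for all }x\in[-2,2]^n. \tag{1}$$

*Proof.* For disjoint sets $I,J$ of agents, let $a(I,J)$ count the edges between them, and let $\mu$ be its mean. By independence, $\mathbb E e^{-a(I,J)}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. Markov's inequality gives $\mathbb P\{a(I,J)<\mu/2-2n\}\le e^{-2n}$. There are $3^n$ pairs $(I,J)$, so with the stated probability $a(I,J)\ge\frac12\mathbb E a(I,J)-2n$ for all of them.

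If $x_i<x_j$, then $(x_i-x_j)^2$ is twice the area of $\{(v,w):x_i\le v<w<x_j\}$. Hence
$$\Phi(x)=2\iint_{-2\le v<w\le2}a\big(\{i:x_i\le v\},\{j:x_j>w\}\big)\,dv\,dw,$$
and the same formula holds for $\bar\Phi$ with expected edge counts. The domain has area $8$, and (1) follows. ∎

**Lemma 2.** Let $\alpha>0$. Let $y\in\mathbb R^n$ be determined at time $s$ and equal to $z$ on $\mathcal V_{\rm s}$, and put $u=X(s)-y$. Then
$$\mathbb E_s\|X(s+1)-y\|^2\le\|u\|^2+\frac{\Phi(y)-\Phi(u)}{2\alpha}.$$

*Proof.* Averaging both endpoints of $\{i,j\}$ turns $u_i,u_j$ into $\frac12(u_i+u_j)\pm\frac12(y_j-y_i)$. This changes $\|u\|^2$ by exactly $\frac12[(y_i-y_j)^2-(u_i-u_j)^2]$. If $j$ is stubborn, resetting its opinion to $z_j=y_j$ can only reduce the norm. Now average over the $\alpha$ edges. ∎

**Lemma 3.** Let $y$ be constant on each community, with the two values at distance $g>0$. Then $k$-means applied to $x$ satisfies
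$$1-\mathrm{Acc}\le\frac{16\|x-y\|^2}{Ng^2}.$$

*Proof.* Consider only regular coordinates, and let $\hat x$ replace each entry of $x$ by its cluster mean. Optimality gives $\|\hat x-x\|\le\|y-x\|$, so $\|\hat x-y\|\le2\|x-y\|$. Thus $B=\{i:|\hat x_i-y_i|\ge g/2\}$ has at most $16\|x-y\|^2/g^2$ elements.

Two agents outside $B$ from different communities have different values of $\hat x$, so they lie in different clusters. If $|B|<N/2$, both communities have agents outside $B$, and therefore all agents outside $B$ are labeled correctly. If $|B|\ge N/2$, the bound follows from $\mathrm{Acc}\ge1/2$. ∎

The first algorithm uses a single snapshot.

**Algorithm 1** ([1]). For a given time $t=t(n)$, apply $k$-means to $X(t)$.

Let $D(s)$ be the mean of $X(s)$ over $\mathcal V_1$ minus its mean over $\mathcal V_2$, and let $\delta=|D(0)|$. Theorem 1 of [1] asserts almost exact recovery under Assumption 1, $\delta>0$, and
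$$\begin{gathered}
np=\omega(\log n),\quad \ell=\omega(\log n),\quad p=\omega(q\log n),\quad n\min\{p,q\}=\omega(\ell\log n),\\
q=\omega\big(\sqrt{p(\log n)/n}\big),\quad t=\Omega(n\log n),\quad t=o(np/q).
\end{gathered}\tag{H1}$$
To state our version, define
$$\tau=\frac tn,\qquad \beta=\frac{nq+1}{np},\qquad \sigma=\frac{\ell+1}{np}.$$
Up to constants, $\beta$ and $\sigma$ bound the proportions of cross and stubborn edges.

**Theorem 1.** Under Assumption 1, Algorithm 1 achieves almost exact recovery if
$$\tau\beta=o(1)\quad\text{and}\quad \beta+\sqrt\sigma+\tau\sigma+e^{-\tau/8}=o(\delta). \tag{2}$$
In particular, it does so if (H1) holds and $\delta=\Omega(1/\log n)$.

*Proof.* Under (H1) we have $\beta\sim q/p=o(1/\log n)$, $\sigma=o(\beta/\log n)$, $\tau\beta=o(1)$ and $\tau=\Omega(\log n)$. Each of the four terms in (2) is then $o(1/\log n)$. So it suffices to prove the first claim.

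Since $\delta\le2$, (2) gives $\beta,\sigma\to0$. Hence $\operatorname{Var}\alpha\le\mathbb E\alpha\sim N^2p/4\to\infty$. Let $b_i$ be the number of cross edges at agent $i$, and let $K$ be the number of stubborn edges. Then $\mathbb E\|b\|^2\le n(nq+1)^2$ and $\mathbb EK=N\ell$.

Fix $\eta>0$. By Lemma 1 and the inequalities of Chebyshev and Markov, with probability at least $1-\eta-o(1)$ the graph satisfies (1) and
$$N^2p/8\le\alpha\le N^2p/2,\qquad \sqrt n\,\|b\|=O(\alpha\beta),\qquad K+n=O(\alpha\sigma).$$
In particular, it has at most $\sqrt n\|b\|=O(\alpha\beta)$ cross edges. Condition on such a graph. All implied constants depend only on $\eta$ and $r_0$.

Let $y$ be obtained from $X(s)$ by replacing each regular opinion with its community mean. Put $u=X(s)-y$ and $V(s)=\|u\|^2$. We show that $V$ becomes small while $D$ barely moves.

*Step 1: the variance.* Internal edges contribute nothing to $\Phi(y)$, and $|D(s)|\le2$, so
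$$\Phi(y)\le O(\alpha\beta)|D(s)|+4K.$$
The vector $u$ sums to zero on each community, so the internal pairs contribute exactly $NpV(s)/2$ to $\bar\Phi(u)$. By (1),
$$\Phi(u)\ge\frac{Np}{4}V(s)-32n\ge\frac{\alpha}{2n}V(s)-32n.$$
Means minimize squared error, so $V(s+1)\le\|X(s+1)-y\|^2$. Lemma 2 now gives
$$\mathbb E_sV(s+1)\le\Big(1-\frac1{4n}\Big)V(s)+O\big(\beta|D(s)|+\sigma\big). \tag{3}$$

*Step 2: the gap.* An internal edge does not change $D$. A stubborn edge changes it by at most $2/N$. A cross edge $\{i,j\}$ changes it by
$$\frac2N|X_i(s)-X_j(s)|\le\frac2N\big(|D(s)|+|u_i|+|u_j|\big).$$
Average over the edges and use $\sum_ib_i|u_i|\le\|b\|\sqrt{V(s)}$ to obtain
$$\mathbb E_s|D(s+1)-D(s)|=\frac1n\,O\Big(\beta|D(s)|+\beta\sqrt{V(s)/n}+\sigma\Big). \tag{4}$$

*Step 3: combining the bounds.* Let $h=\max_{s\le t}\mathbb E|D(s)-D(0)|$, so that $\mathbb E|D(s)|\le\delta+h$ for $s\le t$. Iterating (3) from $V(0)\le n$ and using (2), we get, uniformly in $s\le t$,
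$$\mathbb EV(s)/n\le e^{-s/(4n)}+O\big(\beta(\delta+h)+\sigma\big)=e^{-s/(4n)}+o\big((\delta+h)^2\big). \tag{5}$$
Thus $\mathbb E\sqrt{V(s)/n}\le e^{-s/(8n)}+o(\delta+h)$. Summing (4) over $s<t$, with $\sum_{s\ge0}e^{-s/(8n)}=O(n)$, gives
$$h=O\big(\tau\beta(\delta+h)+\beta+\tau\sigma\big)=o(\delta+h).$$
Therefore $h=o(\delta)$, and (5) yields $\mathbb EV(t)=o(n\delta^2)$.

By Markov's inequality, $|D(t)|/\delta\to1$ and $V(t)/(n\delta^2)\to0$ in probability, uniformly over the graphs considered. Lemma 3 gives $1-\mathrm{Acc}\le16V(t)/(ND(t)^2)\to0$ in probability. Since $\eta$ is arbitrary, the theorem follows. ∎

**Remark 1.** For $\delta=\Omega(1)$, condition (2) reduces to $\tau\to\infty$ and $\tau(\beta+\sigma)\to0$. Step 3 is then immediate, because the bounds $|D|\le2$ and $V\le n$ decouple (3) and (4). No lower bound on $q$ or $\ell$ is needed. This answers, for Algorithm 1, the question in [1, Remark 4] of whether $\ell=\omega(\log n)$ can be dropped.

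When the stubborn influence is strong, the second algorithm uses the time average $S=\frac1{T+1}\sum_{s=0}^TX(s)$.

**Algorithm 2** ([1]). For a given time $T=T(n)$, apply $k$-means to $S$.

**Assumption 2** ([1, Assumption 3]). There are $\zeta_1\ne\zeta_2$ such that $\sum_{j\in\mathcal V_{\rm s}}l_{ij}z_j=\zeta_k$ for all $i\in\mathcal V_k$, $k=1,2$.

Put $\Delta=|\zeta_1-\zeta_2|$. Theorem 2 of [1] asserts almost exact recovery under these two assumptions and
$$np=\omega(\log n),\quad \ell=\omega(\log n),\quad p=\omega(q),\quad \ell\ge np,\quad T=\Omega(n^3\ell). \tag{H2}$$

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 achieves almost exact recovery if
$$n(p+q)=O(\ell)\quad\text{and}\quad \sqrt\ell+\ell\sqrt{n/T}=o(\Delta). \tag{6}$$
In particular, it does so if (H2) holds and $\Delta=\omega(\sqrt\ell)$.

*Proof.* The second claim follows directly from the first. Since $\Delta\le2\ell$, (6) gives $\ell\ge1$ and $T\ge n$ for large $n$. Define $\Lambda:\mathbb R^n\to\mathbb R^N$ by
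$$(\Lambda x)_i=\sum_ja_{ij}(x_i-x_j),\qquad i\in\mathcal V_{\rm r}.$$
We show that $\Lambda$ is small both at $S$ and at a vector that is constant on each community.

*Step 1: the time average.* On the regular coordinates, the increment $X(s+1)-X(s)$ has squared norm at most $2$ and conditional mean $-\Lambda X(s)/(2\alpha)$. Summing over $0\le s\le T$ gives, on these coordinates,
$$\frac{T+1}{2\alpha}\Lambda S=M+X(0)-X(T+1),$$
where $M$ is the sum of the centered increments. These are orthogonal, so $\mathbb E_0\|M\|^2\le2(T+1)$. Also $\|X(0)-X(T+1)\|^2\le4n$. Hence $\mathbb E_0\|\Lambda S\|^2=O(\alpha^2/T)$, which is trivially true if $\alpha=0$. Since $\mathbb E\alpha^2\le(\mathbb E\alpha)^2+\mathbb E\alpha=O(n^2\ell^2)$,
$$\mathbb E\|\Lambda S\|^2=O(n^2\ell^2/T). \tag{7}$$

*Step 2: the reference vector.* Let $y$ equal $z$ on $\mathcal V_{\rm s}$ and $\gamma_k$ on $\mathcal V_k$, where
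$$\gamma_1+\gamma_2=\frac{\zeta_1+\zeta_2}{\ell},\qquad \gamma_1-\gamma_2=\frac{\zeta_1-\zeta_2}{\ell+Nq}.$$
Both $\gamma_k$ lie between $\zeta_1/\ell$ and $\zeta_2/\ell$, so $y\in[-1,1]^n$. For $i\in\mathcal V_1$,
$$\mathbb E(\Lambda y)_i=\tfrac12Nq(\gamma_1-\gamma_2)+\ell\gamma_1-\zeta_1=0,$$
and likewise on $\mathcal V_2$. Each $(\Lambda y)_i$ is a sum of independent terms, with total variance at most $4\sum_j\mathbb Ea_{ij}=O(\ell)$. Therefore
$$\mathbb E\|\Lambda y\|^2=O(n\ell). \tag{8}$$

*Step 3: combining the bounds.* The vector $u=S-y\in[-2,2]^n$ vanishes on $\mathcal V_{\rm s}$. Hence $\Phi(u)=\sum_{i\in\mathcal V_{\rm r}}u_i(\Lambda u)_i$, and the stubborn pairs contribute exactly $\ell\|u\|^2$ to $\bar\Phi(u)$. By Lemma 1, w.h.p.
$$\frac\ell2\|u\|^2-32n\le\Phi(u)\le\frac\ell4\|u\|^2+\frac{\|\Lambda u\|^2}{\ell}.$$
With (7) and (8), this gives $\|u\|^2=O_P(n/\ell+n^2/T)$. Since $|\gamma_1-\gamma_2|=\Omega(\Delta/\ell)$, Lemma 3 yields
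$$1-\mathrm{Acc}=O_P\Big(\frac{\ell+\ell^2n/T}{\Delta^2}\Big),$$
which tends to zero by (6). ∎

**Remark 2.** If $\Delta=\Omega(\ell)$, the second condition in (6) only asks that $\ell\to\infty$ and $T=\omega(n)$. The two SBM experiments in [1, Section V] lie outside (H1) and (H2). Conditionally on their random initial states, they satisfy (2) and (6), respectively.

## V. Counterexamples

This section shows that $\delta>0$ and $\Delta>0$ do not suffice. It also shows that the bounds $\delta=\Omega(1/\log n)$ and $\Delta=\omega(\sqrt\ell)$ are optimal as conditions valid throughout (H1) and (H2). Theorems 1 and 2 do not depend on it. Take $r_0=1/2$ and $n$ a large multiple of $4$.

In the first example, agents who have just met a stubborn neighbor form a cluster of their own.

**Proposition 1.** For every positive $\delta=o(1/\log n)$ and every $t=\Theta(n\log n)$, there is an instance with initial gap $\delta$ that satisfies Assumption 1 and (H1), and on which Algorithm 1 has $\mathrm{Acc}\to1/2$ in probability.

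*Proof.* Let $\theta=(\delta\log n+1/\log n)^{1/4}$, which tends to zero. Set
$$p=\frac12,\qquad q=\frac{\theta}{\log n},\qquad \ell=\frac{n\theta^2}{\log^2n},\qquad l_{ij}=\frac{\ell}{n_{\rm s}}.$$
These parameters satisfy (H1). Let $X(0)$ equal $\delta$ on $\mathcal V_1$, $0$ on $\mathcal V_2$, and $1$ on $\mathcal V_{\rm s}$. All opinions stay in $[0,1]$.

W.h.p. $\alpha=\Theta(n^2)$ and the proportion of stubborn edges is $\rho=\Theta(\theta^2/\log^2n)$. Condition on such a graph. The sum of the regular opinions changes only when a stubborn edge is drawn, and then by at most $1/2$. So its value $W$ at time $t$ satisfies
$$\mathbb EW\le n\delta+t\rho=O(n\theta^2/\log n).$$

Consider the last $m=\lceil\theta n\rceil$ steps before time $t$. The number of them that draw a stubborn edge is binomial with mean $\mu=m\rho=\Theta(n\theta^3/\log^2n)\to\infty$, so it is at least $\mu/2$ w.h.p. Each such step leaves its regular endpoint with opinion at least $1/2$. That agent is selected again before time $t$ with conditional probability at most $mn/\alpha=O(\theta)$. By Markov's inequality, w.h.p. this happens for at most $\mu/4$ of these steps. Hence w.h.p. there is a set $H$ of $\lceil\mu/4\rceil$ regular agents with $X_i(t)\ge1/2$.

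Minimizing the $k$-means cost is equivalent to maximizing, over partitions $\mathcal V_{\rm r}=I\cup J$,
$$\frac{(\sum_{i\in I}X_i(t))^2}{|I|}+\frac{(\sum_{i\in J}X_i(t))^2}{|J|}.$$
This quantity is at least $\mu/16$ for $I=H$, and it is always at most $W^2/\min\{|I|,|J|\}$. So w.h.p. the smaller cluster of an optimal partition has size at most $16W^2/\mu=O_P(\theta n)$. Thus $\mathrm{Acc}=1/2+O_P(\theta)$. ∎

In the second example, the randomness of the stubborn neighborhoods hides the signal.

**Proposition 2.** Let $\ell=\sqrt n$. For every positive $\Delta=O(\sqrt\ell)$ and every $T=\Omega(n^3\ell)$, there is an instance with input gap $\Delta$ that satisfies Assumptions 1 and 2 and (H2), and on which Algorithm 2 has $\mathrm{Acc}\le1-c$ w.h.p. for a constant $c>0$.

*Proof.* Take $p=(\log^2n)/n$, $q=(\log n)/n$, and zero initial regular opinions. Let half of the $z_j$ equal $1$ and the others $-1$. Set
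$$l_{ij}=\frac{\ell+z_j\Delta/2}{n_{\rm s}}\quad(i\in\mathcal V_1),\qquad l_{ij}=\frac{\ell-z_j\Delta/2}{n_{\rm s}}\quad(i\in\mathcal V_2).$$
Both assumptions and (H2) hold, with $\zeta_1=-\zeta_2=\Delta/2$.

The variables $w_i=\sum_{j\in\mathcal V_{\rm s}}a_{ij}z_j$ are independent, with mean $O(\sqrt\ell)$ and variance $(1+o(1))\ell$. Each is a sum of independent bounded terms. By the central limit theorem, $\mathbb P\{w_i>\sqrt\ell\}$ and $\mathbb P\{w_i<-\sqrt\ell\}$ are bounded away from zero. So w.h.p. each community has $\Omega(n)$ agents of each of these two kinds.

Let $d_i$ be the degree of $i$, and let $d_i^{\rm r}$ be its number of regular neighbors. The definition of $\Lambda$ gives
$$|d_iS_i-w_i|\le|(\Lambda S)_i|+d_i^{\rm r}.$$
The bound (7) used only $n(p+q)=O(\ell)$, $\ell\ge1$ and $T\ge n$, so here $\mathbb E\|\Lambda S\|^2=o(1)$. Also $\mathbb Ed_i^{\rm r}=o(\sqrt\ell)$. By Markov's inequality, w.h.p. the right side is at most $\sqrt\ell$ for all but $o(n)$ agents. Hence w.h.p. each community has $\Omega(n)$ agents with $S_i>0$ and $\Omega(n)$ agents with $S_i<0$.

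For nonconstant data, an optimal $k$-means partition has distinct cluster means and assigns each point to a nearest one. One cluster therefore contains all positive entries or all negative entries. It contains $\Omega(n)$ agents from each community, so $\Omega(n)$ labels are wrong. ∎

## VI. Conclusion

The two recovery theorems of [1] hold once their nonzero-signal conditions are replaced by $\delta=\Omega(1/\log n)$ and $\Delta=\omega(\sqrt\ell)$. Neither bound can be lowered over the original parameter range. Both proofs rest on one inequality for bounded vectors on the sampled graph. That inequality holds for every random graph with independent edges, so it may also be useful for more general block models.
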